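# Two tables or three? Recovering individual shared components at arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional datasets often share their principal components but give them different strengths. When there are boundedly many components, an SVD of a weighted stack of the datasets (Stack-SVD) recovers them. We remove the restriction on the rank. We determine the minimax risk of estimating one shared component up to constants for every configuration of bounded strengths, and with the exact constant whenever the risk tends to zero. No eigengap condition is imposed. The answer has a transition in the number of datasets. Let the rank, dimension and sample sizes grow proportionally, with generic strengths. With one or two datasets, every estimator is asymptotically orthogonal to a typical component, however large the signal-to-noise ratio. With three or more, the components can be recovered above a constant signal-to-noise ratio. Stack-SVD has vanishing performance in this regime under every weighting. We attain the optimal rate in polynomial time by giving the datasets anticommuting matrix weights and their rows random complex weights. A scanning version of the method does not need to know the strengths.

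## 1. Introduction

A single-cell atlas records the same $d$ genes in $M$ patients or conditions, giving tables $X_i\in\mathbb R^{n_i\times d}$. The same gene programs act in all of the tables, at different strengths. Interpreting the programs requires estimating them one at a time, since their span does not distinguish them.

Baharav, Nicol, Irizarry and Ma [1] compared two ways of integrating such tables when $n_i/d\to c_i$ and the rank $r$ is fixed. Stack-SVD decomposes the weighted concatenation of the tables, while SVD-Stack combines their separate SVDs. They showed that optimally weighted Stack-SVD is the better method for a fully shared signal, and they recover several components by choosing weights for each one, following [2]. They ask whether Stack-SVD is optimal among all procedures.

At rank one with Gaussian factors, Behne and Reeves [3] proved that it is. Minimax theory is also available for the shared subspace [4, 5]. Neither settles what happens to individual components when there are many of them. Their strengths are then packed closely, and the gaps between them are far smaller than the operator norm of the noise.

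With random loadings, the model of arbitrary rank is Flury's common principal components model [6]. Flury [7] found the asymptotic variance of the maximum likelihood estimator for fixed $d$. Perturbation theory for joint diagonalization is first order in the noise [8], or controls the off-diagonal residual [9]. Multi-context PCA [10] observes that using the tables jointly makes the problem better posed. For one table, Wahl [11] gave a nonasymptotic lower bound of Flury's form, and the upper bounds of [12] assume that the sum of the inverse eigengaps is $o(\sqrt n)$. For $d$ evenly spread eigenvalues, that assumption needs $n\gg d^2\log^2d$. We know of no result showing that a positive fraction of $d$ generic components can be resolved from $O(d)$ rows.

Our contributions are as follows; see also Table 1.

- **The minimax risk.** Let $\kappa_j$ be Flury's fixed-dimension variance for component $j$. In every dimension the minimax risk is of order $\min(1,\kappa_j)$, and it equals $(1+o(1))\kappa_j$ whenever $\kappa_j\to0$ (Theorem 2).
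- **An estimator.** A spectral method, Spin-Stack, attains this rate for all sub-Gaussian rows (Theorem 1), and it adapts to unknown strengths (Theorem 5).
- **Three tables suffice and two do not.** Resolving $d$ generic components takes order $d^2$ rows with one table, $d\log d$ with two, and $d$ with three or more (Theorem 3).
- **Stack-SVD fails at proportional rank.** Its performance tends to zero under every weighting, even when the optimal performance is close to one (Theorem 4).

| Tables | Risk, capped at 1 | Rows needed when $r=d$ | Best performance when $r\asymp n\asymp d$ |
|---|---|---|---|
| $M=1$ | $d/\nu+r/\sqrt\nu$ | $d^2$ | $O(d^{-1/2})$ |
| $M=2$ | $(d+r\log\nu)/\nu$ | $d\log d$ | $O(1/\log d)$ |
| $M\ge3$ | $d/\nu$ | $d$ | $1-O(d/\nu)$ |

*Table 1. Orders of magnitude under Assumption 2. Performance is squared correlation with the component. The ratio $\nu/d$ is of the order of $\theta^4/c$ in the notation of [1]. The last two columns take the scale $s$ of the strengths to be fixed.*

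The main technical result (Lemma 1) is a perturbation bound for an inverse matrix. It requires the Frobenius norm of the inverse to be small, and it allows noise much larger than the smallest singular value.

Several ingredients have precedents. Anticommuting matrices are a standard way to encode a joint spectrum [13, 14]. Bias has been removed by complex randomization [15], by restricting sums to distinct samples [16], and by asymmetry [17]. Tracking an inverse one row at a time follows [18]. Our lower bound is a version of Wahl's equivariant van Trees argument [11]. The critical role of two dimensions parallels the Mermin–Wagner theorem [19] and the predicted stability of three-dimensional Dirac points under disorder [20].

Section 2 defines the model and estimators. Section 3 gives the minimax risk, and Section 4 its dependence on $M$. Section 5 treats Stack-SVD, Section 6 treats unknown strengths, and Section 7 concludes. All proofs are in the Supplementary Material.

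## 2. Problem formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten norm, so that $\|\cdot\|_2$ is the Frobenius norm. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $M$ and on the constant $K$ below. Subscripts such as $C_p$ indicate further dependence.

### 2.1. Model setup

**Assumption 1.** The rows $x_{it}\in\mathbb R^d$, $d\ge2$, are independent and centered. Those of table $i$ have covariance
$$\Sigma_i=\sum_{k=1}^d\lambda_{ik}v_kv_k^\top,$$
where $V=(v_1,\dots,v_d)$ is orthogonal. For some $n\ge1$ and $K\ge3$,
$$n/K\le n_i\le Kn,\qquad 1/K\le\lambda_{ik}\le K,\qquad \mathbb Ee^{\langle u,x_{it}\rangle}\le e^{K|u|^2/2}\quad\text{for all }u.$$

We call $\lambda_k=(\lambda_{1k},\dots,\lambda_{Mk})\in\mathbb R^M$ the *signature* of component $k$.

The model $X_i=U_i\Theta_iV^\top+E_i$ of [1] fits this assumption when the noise is Gaussian and $U_i$ has independent $N(0,1/n_i)$ entries. This is the version in which [1] derives weighted Stack-SVD as a rank-one maximum likelihood estimator. After multiplication by $\sqrt d$, it has $\lambda_{ik}=1+\theta_{ik}^2/c_i$, where $c_i=n_i/d$. A component that is absent from a table has $\theta_{ik}=0$.

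For Gaussian rows, the Fisher information for rotating $v_j$ towards $v_k$, and Flury's variance for $v_j$, are
$$\mathcal I_{jk}=\sum_{i=1}^Mn_i\frac{(\lambda_{ij}-\lambda_{ik})^2}{\lambda_{ij}\lambda_{ik}},\qquad \kappa_j=\sum_{k\ne j}\frac1{\mathcal I_{jk}}\in(0,\infty].$$
In particular,
$$\mathcal I_{jk}\asymp n|\lambda_j-\lambda_k|^2,\qquad \kappa_j\ge c\,d/n.\tag{1}$$

The *performance* of a unit vector $\hat v$ is $\langle\hat v,v_j\rangle^2$. The minimax risk for Gaussian rows is
$$\mathcal R_j=\inf_{\hat v}\sup_V\ \mathbb E\big[1-\langle\hat v,v_j\rangle^2\big].$$
The estimator may be randomized and may depend on the signatures.

### 2.2. Estimators

Every version of Stack-SVD returns eigenvectors of $\sum_i\omega_iX_i^\top X_i$ for scalar weights $\omega_i$. This projects the signatures onto a line. Spin-Stack makes two changes.

**Matrix weights for tables.** Choose Hermitian $m\times m$ matrices with $\Gamma_i\Gamma_l+\Gamma_l\Gamma_i=2\delta_{il}I$. For $M\le3$, use the Pauli matrices
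$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}0&-\mathrm i\\ \mathrm i&0\end{pmatrix},\qquad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
For larger $M$, take $\Gamma_i=\sigma_3^{\otimes(i-1)}\otimes\sigma_1\otimes I_2^{\otimes(M-i)}$. The matrix $\Gamma(a)=\sum_ia_i\Gamma_i$ satisfies $\Gamma(a)^2=|a|^2I$, so these weights preserve distances between signatures.

**Complex weights for rows.** Independently for each row, draw $\phi$ with density $(1+\cos\phi)/2\pi$ on $[0,2\pi]$, and put $w=2e^{\mathrm i\phi}$. Then
$$|w|=2,\qquad\mathbb Ew=1,\qquad\mathbb Ew^l=0\quad(l\ge2).\tag{2}$$

For $z\in\mathbb R^M$, define
$$D(z)=\sqrt n\sum_{i=1}^M\Gamma_i\otimes\Big(\frac1{n_i}\sum_{t}w_{it}x_{it}x_{it}^\top-z_iI\Big).$$
Its mean is
$$\bar D(z)=\sqrt n\sum_k\Gamma(\lambda_k-z)\otimes v_kv_k^\top.$$
The singular values of $\bar D(z)$ are $\sqrt n|\lambda_k-z|$, each repeated $m$ times.

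**Spin-Stack.** Take a unit right singular vector $y\in\mathbb C^m\otimes\mathbb C^d$ for the smallest singular value of $D(z)$. The real and imaginary parts of its $m$ blocks are $2m$ vectors in $\mathbb R^d$. Normalize the longest one and call it $\hat v(z)$.

## 3. The minimax risk of one component

### 3.1. Performance of Spin-Stack

We first suppose that the $M$ strengths of the target component are known, as [1] does when deriving optimal weights.

**Theorem 1.** *Under Assumption 1,*
$$\mathbb E\big[1-\langle\hat v(\lambda_j),v_j\rangle^2\big]\le C\kappa_j.$$

The proof is in Appendices A and B. It starts from the population matrix and replaces the expected contribution of each row by its observed contribution. By Woodbury's identity, each replacement changes a regularized inverse by a power series in $w$. Property (2) removes every nonlinear term from the expectation. The inverse is therefore almost a martingale, and its fluctuations are controlled by its own Frobenius norm.

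### 3.2. A bound for all estimators

**Proposition 1.** *Let the rows be Gaussian and let $V$ be Haar distributed. For every estimator $\hat v$ and every $t>0$,*
$$\mathbb E\langle\hat v,v_j\rangle^2\le\Big(1+\frac t{1+t}\sum_{k\ne j}\frac1{t+\mathcal I_{jk}}\Big)^{-1}.$$

This form gives the exact constant when the sum is small, and it forces the performance to zero when the sum diverges.

### 3.3. The exact risk

**Theorem 2.** *Under Assumption 1,*
$$\mathcal R_j\asymp\min(1,\kappa_j).$$
*Moreover, along every sequence of problems with $M,K$ fixed and $\kappa_j\to0$,*
$$\mathcal R_j=(1+o(1))\,\kappa_j.$$

Thus the classical variance is the exact minimax risk whenever consistent estimation is possible. The constant is approached in polynomial time by a one-step correction of Spin-Stack (Appendix C).

At rank one,
$$\kappa_1=\frac{d-1}d\Big(\sum_i\frac{\theta_i^4}{c_i+\theta_i^2}\Big)^{-1}.$$
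This agrees to first order with the loss of optimally weighted Stack-SVD in [1, Theorem 1].

## 4. The number of tables

We now evaluate the risk for strengths in general position.

**Assumption 2.** Let $2\le r\le d$ and $0<s\le1$. For $k\le r$, $\lambda_k=\mathbf 1+s\xi_k$, where the $\xi_k$ are independent with a common density on $[1,2]^M$ lying between $1/K$ and $K$. For $k>r$, $\lambda_k=\mathbf 1$. Assumption 1 holds conditionally on the signatures. We write $\nu=ns^2$.

**Theorem 3.** *Under Assumption 2, let $\nu\ge2$ and set*
$$\Phi=\begin{cases}d/\nu+r/\sqrt\nu,&M=1,\\(d+r\log\nu)/\nu,&M=2,\\ d/\nu,&M\ge3.\end{cases}$$
*With expectations taken over the signatures:*

*(a) $\mathbb E\mathcal R_1\asymp\min(1,\Phi)$.*

*(b) The best performance satisfies $1-\mathbb E\mathcal R_1\le C/\Phi$.*

*(c) If $n\ge d$ and $\nu\le cd$, then $1-\mathcal R_1\le C/d$.*

The three cases arise because $|a|^{-2}$ is integrable near the origin of $\mathbb R^M$ exactly when $M\ge3$.

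Suppose that $r\asymp n\asymp d$, with $n\ge d$ and $s$ fixed. For $M\le2$, the performance of every estimator tends to zero. For $M\ge3$, it is $O(1/d)$ when $\nu/d$ is below one constant, and it is at least $1-Cd/\nu$ above another. As $d$ grows, three tables therefore achieve something that two cannot achieve with any constant multiple of the number of rows.

## 5. Relative performance of methods

**Theorem 4.** *Under Assumption 2, let the rows be Gaussian and let $s$ be fixed. Suppose that $n_i/d\to c_i\in(1,\infty)$ and $\liminf r/d>0$. Then, for every $M$,*
$$\sup_{\omega\in\mathbb R^M\setminus\{0\}}\ \sup_x\ \langle x,v_1\rangle^2\xrightarrow{\ p\ }0,$$
*where $x$ ranges over the unit eigenvectors of $\sum_i\omega_iX_i^\top X_i$.*

The supremum covers component-specific, negative and data-dependent weights, together with an oracle choice of eigenvector. For $M\ge3$ and large $c_i$, Stack-SVD thus has limiting performance zero on instances where Spin-Stack has expected performance above $0.99$.

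Taking $\omega$ to be a coordinate vector shows that each per-table singular vector used by SVD-Stack is also asymptotically orthogonal to $v_1$. The theorem makes no claim about all the ways of combining those vectors.

## 6. Estimating unknown signal strengths

The signatures can be located as the points where $D(z)$ is nearly singular. Put
$$f(z)=\sigma_{\min}(D(z)),\qquad\varrho(z,z')=\sqrt n\,|z-z'|,\qquad\tau=n^{1/50}.$$
Let $\mathcal Z\subset[0,K]^M$ be a search box. Choose a grid of at most $Cn^{M/2}$ points in $\mathcal Z$ that comes within $\varrho$-distance one of every point of $\mathcal Z$.

The *scan* reports $(z,\hat v(z))$ whenever $f(z)\le\tau$ and $z$ minimizes $f$ among the grid points within $\varrho$-distance $2\tau^3$. Ties are broken in a fixed order. This takes polynomial time for fixed $M$.

A report *belongs to* component $j$ if $\varrho(z,\lambda_j)<\tau^3$. At most one report can do so. Let $\ell_j=1-\langle\hat v(z),v_j\rangle^2$ for that report, and let $\ell_j=1$ if there is none.

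**Theorem 5.** *Under Assumption 1, there is $\kappa_0=\kappa_0(M,K)>0$ with the following property. Suppose that*
$$\sup_{z\in\mathcal Z}\ \sum_{k=1}^d\frac1{\tau^2+\varrho(z,\lambda_k)^2}\le\kappa_0.\tag{3}$$

*(a) With probability at least $1-Cn^{-2}$, every report belongs to a component.*

*(b) If $\lambda_j\in\mathcal Z$ and $\varrho(\lambda_j,\lambda_k)\ge\tau^7$ for all $k\ne j$, then $\mathbb E\ell_j\le C\kappa_j$.*

**Corollary 1.** *Under Assumption 2, let $M\ge3$, let $s$ be fixed, and let $d\to\infty$ with $n\asymp d$ and $\nu\ge Cd$. Scan the box $\mathcal Z=\mathbf 1+s[1,2]^M$. With probability tending to one there are at most $r$ reports, and*
$$\mathbb E\,\frac1r\sum_{j=1}^r\ell_j\le C\frac d\nu+o(1).$$

The optimal rate is therefore attained knowing only the range of the strengths.

## 7. Discussion

At bounded rank, additional tables add signal strength. At large rank they also separate the components from one another, and scalar weights discard this separation. Theorem 2 measures both effects through the single quantity $\kappa_j$.

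Our analysis uses random loadings and sub-Gaussian rows, whereas [1] allows fixed orthonormal loadings and needs only four moments. We also take $M$ fixed, the eigenvalues bounded above and below, and the components exactly orthogonal. The exact constant in Theorem 2 uses known signatures. The other constants are not optimized, and we report no experiments.

For $M\ge3$, Theorem 3 locates the transition in $\nu/d$ only between two constants. Its exact position, and the limiting performance above it, remain open.

---

# Supplementary Material

We use three standard facts.

**(F1)** If $x$ is a row as in Assumption 1 and $Q\succeq0$ is real, then $x^\top Qx\le K(2\operatorname{tr}Q+3u\|Q\|)$ with probability at least $1-e^{-u}$ [21].

**(F2)** For martingale differences $d_t$ in a Hilbert space and $p\ge2$, Burkholder's inequality gives $\|\sum_td_t\|_{L^p}^2\le C_p\sum_t\|d_t\|_{L^p}^2$.

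**(F3)** With probability at least $1-2e^{-u}$, the sample covariance $S$ of $n'$ Gaussian rows satisfies [22]
$$\|S-\Sigma\|\le C\|\Sigma\|\Big(\sqrt{\frac{d+u}{n'}}+\frac{d+u}{n'}\Big).$$

## A. The inverse of a randomly weighted stack

Let $\mathcal E=D(z)-\bar D(z)$. This matrix does not depend on $z$.

**Lemma 1.** *There is $\alpha_0=\alpha_0(M,K)\in(0,1)$ with the following property. Let $d\le n$, let $A\in\mathbb C^{md\times md}$ be deterministic and invertible, and put*
$$\alpha=\|A^{-1}\|_2,\qquad\epsilon=\|A^{-1}\|_4.$$
*If $\alpha\le\alpha_0$, there is an event $\Omega$ on which $G=(A+\mathcal E)^{-1}$ exists and $\|G\|\le2\epsilon$. For every $p\ge2$ and every deterministic matrix $B$:*

*(a) $\mathbb P(\Omega^c)\le C_p\epsilon^p$.*

*(b) $\mathbb E\big[\|G-A^{-1}\|_2^p\,;\Omega\big]\le C_p\alpha^{2p}$.*

*(c) $\mathbb E\big[\|B(G-A^{-1})\|_2^2\,;\Omega\big]\le C\alpha^2\|BA^{-1}\|_2^2$.*

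*Proof.* List all $N=\sum_in_i$ rows in any order. If row $t$ belongs to table $i$, set
$$H_t=\sqrt n\,\Gamma_i/n_i,\qquad J_t=I_m\otimes x_t,\qquad Z_t=H_t\otimes\Sigma_i=\mathbb E[J_tH_tJ_t^\top].$$
Then $\mathcal E=\sum_t(w_tJ_tH_tJ_t^\top-Z_t)$. With $h=K/\sqrt n$, we have
$$\|H_t\|\le h,\qquad Nh^2\le C,\qquad h\sqrt{md}\le C,\qquad\epsilon\le\alpha,\qquad h\alpha^2\le C\epsilon^2.\tag{S1}$$
The last bound uses $\alpha^2\le\sqrt{md}\,\epsilon^2$.

**Step 1: quadratic forms.** Drop the index $t$. For a complex matrix $Q$, each entry of $J^\top QJ$ is a quadratic form in $x$. Symmetrize its real and imaginary parts, and split each into positive and negative parts. Applying (F1) gives
$$\mathbb P\big(\|J^\top QJ\|>C(\|Q\|_1+u\|Q\|)\big)\le Ce^{-u}.\tag{S2}$$
Hence $\|J^\top QJ\|$ has $L^p$ norm at most $C_p\|Q\|_1$. Applying this to $Q^*Q$ and $QQ^*$ shows that $\|QJ\|_2$ and $\|J^\top Q\|_2$ have $L^p$ norm at most $C_p\|Q\|_2$.

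**Step 2: replacing one row.** Call a matrix $G$ *admissible* if $\|G\|_2\le2\alpha$ and $\|G\|_4\le2\epsilon$. In Steps 2 and 3, $G$ is a fixed admissible matrix. For small $\alpha_0$ we have $\|G\|\|Z\|\le1/2$. Define
$$G'=(I-GZ)^{-1}G=G(I-ZG)^{-1}=G+G'ZG.$$
Both inverse factors have norm at most two.

Let $\mathcal F=\{h\|J^\top G'J\|\le1/4\}$. Since $h\|G'\|_1\le C\alpha_0$ and $\|G'\|\le4\epsilon$, (S2) gives
$$\mathbb P(\mathcal F^c)\le Ce^{-c/(h\epsilon)}\le C_p(h\epsilon)^p.\tag{S3}$$
On $\mathcal F$, put
$$T=wH(I+wJ^\top G'JH)^{-1}=\sum_{l\ge0}w^{l+1}H(-J^\top G'JH)^l.$$
Then $\|T\|\le4h$, and (2) gives $\mathbb E[T\mid x]=H$. Define
$$\Delta=G'ZG-\mathbf 1_{\mathcal F}\,G'JTJ^\top G'.$$
If $G$ is invertible and $\mathcal F$ occurs, Woodbury's identity says that
$$G+\Delta=(G^{-1}-Z+wJHJ^\top)^{-1}.\tag{S4}$$

Averaging over $w$ and then over $x$ gives
$$\mathbb E\Delta=-G'ZG'ZG+G'\,\mathbb E[\mathbf 1_{\mathcal F^c}JHJ^\top]\,G'.$$
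By Cauchy–Schwarz and (S3), $\|\mathbb E[\mathbf 1_{\mathcal F^c}xx^\top]\|\le C\,\mathbb P(\mathcal F^c)^{1/2}\le Ch\epsilon$. Together with Step 1, this gives three bounds, valid for fixed matrices $B,B'$ and $q\in\{2,4\}$:
$$\|B\,\mathbb E\Delta\|_q\le Ch^2\epsilon^2\|BG\|_q,\tag{S5}$$
$$\big\|\,\|B\Delta B'\|_2\big\|_{L^p}\le C_ph\,\|BG\|_2\|GB'\|_2,\tag{S6}$$
$$\|\operatorname{tr}(B\Delta)\|_{L^p}\le C_ph\,\|GBG\|_1.\tag{S7}$$
For (S6), bound the random term by $4h\|BG'J\|_2\|J^\top G'B'\|_2$. For (S7), write it as $\operatorname{tr}(TJ^\top G'BG'J)$.

**Step 3: the two norms.** We have
$$\|G+\Delta\|_2^2-\|G\|_2^2=2\operatorname{Re}\operatorname{tr}(G^*\Delta)+\|\Delta\|_2^2$$
and
$$\begin{aligned}\|G+\Delta\|_4^4-\|G\|_4^4={}&4\operatorname{Re}\operatorname{tr}(G^*GG^*\Delta)+2\|\Delta G^*\|_2^2\\&+\|G^*\Delta+\Delta^*G+\Delta^*\Delta\|_2^2.\end{aligned}$$
Divide these by $\alpha^2$ and $\epsilon^4$ respectively, and call the results $Y^{(2)}$ and $Y^{(4)}$.

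In each case the linear term has mean $O(h^2\epsilon^2)$ by (S5), and $L^p$ norm at most $C_ph\epsilon$ by (S7). By (S6), the remaining terms have $L^p$ norm at most $C_ph^2\alpha^2$ for $q=2$, and at most $C_p(h^2\alpha^2+h^4\alpha^8/\epsilon^4)$ for $q=4$. Using (S1),
$$|\mathbb EY^{(q)}|\le Ch^2\alpha^2,\qquad\|Y^{(q)}\|_{L^p}\le C_ph\epsilon.\tag{S8}$$

**Step 4: iteration.** Let $G_0=A^{-1}$ and $G_t=G_{t-1}+\Delta_t$. Here $\Delta_t$ is given by Step 2 if $G_{t-1}$ is admissible, and is zero otherwise. Let $\Omega$ be the event that every $G_t$ is admissible and every $\mathcal F_t$ occurs. On $\Omega$, (S4) gives $G_N=(A+\mathcal E)^{-1}$, and $\|G_N\|\le2\epsilon$.

If the process leaves the admissible set, then $\sum_tY_t^{(q)}\ge3$ for $q=2$ or $q=4$. By (S8), the conditional means sum to at most $C\alpha_0^2\le1$. By (F2), the centered sum has $L^p$ norm at most $C_p\epsilon$. Markov's inequality and a union bound in (S3) prove (a).

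For (b), split $\sum_t\Delta_t$ into its martingale and predictable parts. By (F2) and (S6), the first has $L^p$ norm at most $C_p\alpha^2$. By (S5), the second has norm at most $C\epsilon^2\alpha$.

For (c), let $u_t=\mathbb E\|BG_t\|_2^2$. Bounds (S5) and (S6) give $u_t\le(1+Ch^2\alpha^2)u_{t-1}$, so $u_t\le Cu_0$. The martingale part of $B(G_N-G_0)$ therefore has second moment at most $C\alpha^2u_0$. The predictable part has second moment at most $C\epsilon^4u_0$. ∎

## B. Proof of Theorem 1

Write $\kappa=\kappa_j$. We may assume that $\kappa$ is below a small constant, so that $d\le n$ by (1). Put
$$D=D(\lambda_j),\qquad P_k=I_m\otimes v_kv_k^\top,\qquad P=P_j,\qquad\mu=\kappa^{-1/2}.$$
Apply Lemma 1 to $A=\bar D(\lambda_j)+\mu P$, for which $\alpha^2\asymp\kappa$ and $\mu A^{-1}P=\mu PA^{-1}=P$. Let
$$G=(D+\mu P)^{-1},\qquad\zeta=\mu^2\|G-A^{-1}\|_2,\qquad\Omega_j=\Omega\cap\{\zeta\le\mu/10\}.$$
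For every $p\ge2$, the lemma gives
$$\mathbb E[\zeta^p;\Omega]\le C_p,\qquad\mathbb P(\Omega_j^c)\le C_p\kappa^p.\tag{S9}$$

Both $\mu DGP$ and $\mu PGD$ equal $-\mu^2P(G-A^{-1})P$. Hence, on $\Omega_j$,
$$\|\mu GP-P\|,\ \|\mu PG-P\|\le\tfrac1{10},\qquad\|\mu DGP\|,\ \|\mu PGD\|\le\zeta.\tag{S10}$$
Testing $D$ on the range of $\mu GP$ shows that $\sigma_{\min}(D)\le2\zeta$.

For any unit vector $y$, the identity $y=G(D+\mu P)y$ gives
$$y-Py=GDy+\mu(G-A^{-1})Py,\qquad|y-Py|\le C\sqrt\kappa\,(|Dy|+\zeta).\tag{S11}$$
The longest of the $2m$ real vectors obtained from $y$ has squared length at least $1/(2m)$. Its normalization $\hat v$ therefore satisfies
$$\langle\hat v,v_k\rangle^2\le2m|P_ky|^2,\qquad1-\langle\hat v,v_j\rangle^2\le2m|y-Py|^2.\tag{S12}$$

Now let $y$ be the bottom singular vector of $D$. On $\Omega_j$ the loss is at most $C\kappa\zeta^2$, and (S9) proves the theorem. ∎

We also record a coordinatewise bound. For $k\ne j$, the identity in (S11) gives
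$$|P_ky|\le2\zeta\|P_kA^{-1}\|+2\mu\|P_k(G-A^{-1})\|_2.$$
Since $\|P_kA^{-1}\|_2^2\le C/\mathcal I_{jk}$, Lemma 1(c) yields
$$\mathbb E\big[\langle\hat v(\lambda_j),v_k\rangle^2;\Omega_j\big]\le C/\mathcal I_{jk}.\tag{S13}$$

## C. Proofs for the minimax risk

### C.1. Proof of Proposition 1

Put
$$y_k=\langle\hat v,v_k\rangle,\qquad q_k=\mathbb Ey_k^2,\qquad q=q_j,\qquad p_k=\mathbb Ey_j^2y_k^2.$$
Rotate $(v_j,v_k)$ through an angle $\phi$, both in the law of the data and in the product $y_jy_k$. By Haar invariance, $\mathbb Ey_jy_k$ does not change. Differentiating at zero gives $q-q_k=\mathbb E[y_jy_k\mathcal S]$, where the score $\mathcal S$ has second moment $\mathcal I_{jk}$. Thus
$$q\le\min(q,q_k)+\sqrt{\mathcal I_{jk}\,p_k}.$$
By Cauchy–Schwarz,
$$\frac{q^2}{t+\mathcal I_{jk}}\le\frac{q\,q_k}t+p_k.$$
Now $\sum_{k\ne j}q_k=1-q$, and $\sum_{k\ne j}p_k=\mathbb Ey_j^2(1-y_j^2)\le q(1-q)$. Summing over $k\ne j$ and rearranging proves the claim. ∎

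### C.2. Proof of Theorem 2

Write $\kappa=\kappa_j$. Since $1/\mathcal I_{jk}\le\kappa$,
$$\sum_{k\ne j}\frac1{t+\mathcal I_{jk}}\ge\frac1{t+1/\kappa}.$$
Proposition 1 with $t=1$ gives $\mathcal R_j\ge c\min(1,\kappa)$. Together with Theorem 1, this proves the first claim. Taking $t=\kappa^{-1/2}$ gives $\mathcal R_j\ge(1-o(1))\kappa$ as $\kappa\to0$. It remains to match this constant. Note that $n\to\infty$ by (1).

**Step 1: the efficient correction.** Rescale each table so that $\lambda_{ij}=\sqrt{n_i/n}$. This preserves $\mathcal I_{jk}$ and only enlarges $K$. Put
$$b_k=\sqrt n(\lambda_k-\lambda_j),\qquad\rho_{ik}=\lambda_{ik}/\lambda_{ij},$$
so that $\mathcal I_{jk}=\sum_ib_{ik}^2/\rho_{ik}$. Define
$$B_i=\sum_kb_{ik}v_kv_k^\top,\qquad L_i=\sum_{k\ne j}\frac{b_{ik}}{\rho_{ik}\mathcal I_{jk}}v_kv_k^\top,\qquad F_i=\sum_{k\ne j}\frac{b_{ik}}{|b_k|^2}v_kv_k^\top.$$
Then $\sum_iL_iB_i=I-v_jv_j^\top$, and $\|L_i\|_2,\|F_i\|_2\le C\sqrt\kappa$.

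Fix $\eta\in(0,1/4)$ and then $\eta'>0$. Split each table into two parts of $\lceil\eta n_i\rceil$ rows and a third part containing the remaining $n_i'$ rows. Each part satisfies Assumption 1 with a constant depending on $\eta$.

**Step 2: an initial estimate.** Apply Spin-Stack to the first part, and write $\hat v=\gamma v_j+e$ with $e\perp v_j$. By (S9), the event $\Omega'=\Omega_j\cap\{\zeta\le\kappa^{-1/4}\}$ has probability $1-o(\kappa)$. On it, $|e|=o(1)$. By (S13),
$$b_{ik}^2\,\mathbb E[\langle e,v_k\rangle^2;\Omega']\le C_\eta.\tag{S14}$$

**Step 3: estimating $L_i$.** Form $D(\lambda_j)$ from the second part. Apply Lemma 1 to $A=\bar D(\lambda_j)+\mathrm i\beta I$, with $\beta=\kappa^{-1/3}$. Here
$$A^{-1}=\sum_k\frac{\Gamma(b_k)-\mathrm i\beta I}{|b_k|^2+\beta^2}\otimes v_kv_k^\top,\qquad\alpha^2\le C\kappa^{2/3}.$$
Parts (a) and (b) of the lemma, with large $p$, give $\|G-A^{-1}\|_2\le\kappa^{0.6}$ with probability $1-o(\kappa)$.

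Let $\pi_i$ be the linear map with $\pi_i(Q\otimes Y)=m^{-1}\operatorname{tr}(\Gamma_iQ)\,Y$. It is a contraction in Frobenius norm. Set $\hat F_i=\operatorname{Re}\pi_i(G)$, or zero if $G$ does not exist. We have
$$\operatorname{Re}\pi_i(A^{-1})=\sum_{k\ne j}\frac{b_{ik}}{|b_k|^2+\beta^2}v_kv_k^\top,$$
and $\beta^2/|b_k|^2\le C\kappa^{1/3}$ for $k\neq j$. Therefore $\|\hat F_i-F_i\|_2=o(\sqrt\kappa)$ with probability $1-o(\kappa)$.

The eigenvalues of $L_i$ are those of $F_i$ multiplied by $\psi_i(\lambda_k,\lambda_j)$, where
$$\psi_i(a,a')=\frac{a_i'}{a_i}\cdot\frac{|a-a'|^2}{\sum_l(a_l-a_l')^2a_l'/a_l},\qquad\psi_i(a,a)=1.$$
This function is continuous on $[1/K,K]^{2M}$. Choose a fixed polynomial $p_i$ that is uniformly within $\eta'$ of it. Let $S_1,\dots,S_M$ be the ordinary sample covariances of the second part, and set
$$\hat L_i=\hat F_i\,p_i(S_1,\dots,S_M,\lambda_j),$$
with any fixed ordering of the factors in each monomial.

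By (1) and (F3) with $u=\kappa^{-1/2}$, we have $\|S_l-\Sigma_l\|=o(1)$ with probability $1-o(\kappa)$. Writing $R_i=\hat L_i-L_i$, it follows that
$$\Omega''=\Big\{\max_i\|R_i\|_2\le C\eta'\sqrt\kappa\Big\}$$
has probability $1-o(\kappa)$.

Apply the reflection $O_k=I-2v_kv_k^\top$ to every row. This preserves the Gaussian law of the data, sends $R_i$ to $O_kR_iO_k$, and preserves $\Omega''$. Hence $\mathbb E[R_i^\top R_i;\Omega'']$ commutes with every $O_k$, and so it is diagonal in the basis $(v_k)$. Independence of the first two parts and (S14) give
$$\begin{aligned}\mathbb E\big[|R_iB_ie|^2;\Omega'\cap\Omega''\big]&=\sum_k\mathbb E\big[|R_iv_k|^2;\Omega''\big]\,b_{ik}^2\,\mathbb E\big[\langle e,v_k\rangle^2;\Omega'\big]\\&\le C_\eta\eta'^2\kappa.\end{aligned}\tag{S15}$$

**Step 4: the update.** Let $S_i'$ be the sample covariance of the third part, and put $W_i=\sqrt n(S_i'-\Sigma_i)$. The final estimator is the direction of
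$$\tilde v=\hat v-\sqrt n\sum_i\hat L_i(S_i'-\lambda_{ij}I)\hat v.$$
Since $\sum_iL_iB_i\hat v=e$ and $B_iv_j=0$,
$$\gamma v_j-\tilde v=\gamma\sum_iL_iW_iv_j+\sum_i\big(L_iW_ie+R_iW_i\hat v+R_iB_ie\big).\tag{S16}$$

For $k\ne j$, the variables $v_k^\top W_iv_j$ are centered and independent across $i$, with variance $\rho_{ik}n_i/n_i'$. Consequently
$$\mathbb E\Big|\sum_iL_iW_iv_j\Big|^2\le\max_i\frac{n_i}{n_i'}\sum_{k\ne j}\frac{\sum_lb_{lk}^2/\rho_{lk}}{\mathcal I_{jk}^2}=\frac{1+o(1)}{1-2\eta}\,\kappa.$$
For fixed $Y$ and $y$, we have $\mathbb E|YW_iy|^2\le C\|Y\|_2^2|y|^2$. With (S15), this shows that the last sum in (S16) has $L^2$ norm at most $(C_\eta\eta'+o(1))\sqrt\kappa$ on $\Omega'\cap\Omega''$.

The loss is at most $|\tilde v-\gamma v_j|^2/\gamma^2$, and $\gamma^2=1-o(1)$ on $\Omega'$. The complement of $\Omega'\cap\Omega''$ contributes $o(\kappa)$. All of these bounds are uniform in $V$, so
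$$\limsup\frac{\mathcal R_j}\kappa\le\big((1-2\eta)^{-1/2}+C_\eta\eta'\big)^2.$$
Let $\eta'\to0$ and then $\eta\to0$. ∎

## D. Proof of Theorem 3

**Parts (a) and (b).** Let $Y=\sum_{k\ne1}(1+\mathcal I_{1k})^{-1}$. Then
$$\min(1,Y)\le\min(1,\kappa_1)\le2\min(1,Y).$$
Theorem 2 and Proposition 1 therefore give
$$\mathcal R_1\asymp\min(1,Y),\qquad1-\mathcal R_1\le\frac2{1+Y}.$$

Condition on $\xi_1$. The cube contains an orthant of the ball of radius $1/2$ about $\xi_1$. Hence, uniformly in $\xi_1$,
$$\mathbb EY\asymp\frac{d-r}\nu+(r-1)\int_0^1\frac{u^{M-1}}{1+\nu u^2}\,du\asymp\Phi.$$
The summands of $Y$ are conditionally independent and lie in $[0,1]$, so
$$\mathbb Ee^{-uY}\le\exp\big(-(1-e^{-u})\mathbb EY\big)\qquad(u\ge0).$$
Part (a) follows from $1-e^{-Y}\le\min(1,Y)$ and Jensen's inequality. Part (b) follows from
$$\mathbb E\frac1{1+Y}=\int_0^\infty e^{-u}\,\mathbb Ee^{-uY}\,du\le\frac1{\mathbb EY}.$$

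**Part (c).** We may assume that $d\ge8$. Fix the signatures and let $V$ be Haar distributed on $SO(d)$. With $S_i$ the sample covariances, the posterior density is proportional to $e^{-U(V)}$, where
$$U(V)=\frac12\sum_in_i\operatorname{tr}\big[(S_i-I)V(\Lambda_i^{-1}-I)V^\top\big],\qquad\Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{id}).$$
Along a unit-speed geodesic for the Frobenius metric,
$$|U''|\le2\sum_in_i\|S_i-I\|\,\|\Lambda_i^{-1}-I\|.$$
By (F3), with probability at least $1-2Me^{-d}$ this is at most $C(\nu+\sqrt{\nu d})$. It is therefore at most $d/8$ when $\nu/d$ is small enough.

The Ricci curvature of $SO(d)$ in this metric is $(d-2)/4$. The Bakry–Émery criterion states that $\mathrm{Ric}+\nabla^2U\succeq a>0$ implies $\operatorname{Var}g\le a^{-1}\mathbb E|\nabla g|^2$; see [23, Section 4.4] for both facts. Here we may take $a=d/16$.

For a fixed unit vector $x$, the function $g(V)=\langle x,v_1\rangle$ is 1-Lipschitz. Its posterior mean is zero, because changing the signs of $v_1$ and $v_2$ preserves the posterior. Thus every estimator has expected performance at most $16/d+2Me^{-d}$. ∎

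## E. Proof of Theorem 4

In this appendix, constants may depend on all the fixed parameters. By rotation and scaling, take $V=I$ and $|\omega|=1$. Put $T_i=X_i^\top X_i/d$ and $T=\sum_i\omega_iT_i$. Since $c_i>1$, the bounds on the extreme singular values of Gaussian matrices [22] give $cI\preceq T_i\preceq CI$ with probability tending to one. We work on this event.

**Step 1: the diagonal of the resolvent.** Fix $\eta\in(0,1)$. For real $E$, let
$$G=(T-E-\mathrm i\eta)^{-1},\qquad b_i=\frac{\omega_i^2}d\operatorname{tr}(T_iG)-\frac{\omega_in_i}d.$$
We claim that, with probability tending to one,
$$\big|G_{kk}^{-1}+E+\mathrm i\eta+b\cdot\lambda_k\big|\le\eta\qquad\text{for all }k,\ |\omega|=1,\ |E|\le C.\tag{S17}$$

A superscript $(k)$ denotes deletion of coordinate $k$ from the data. The Schur complement formula gives
$$G_{kk}^{-1}=T_{kk}-E-\mathrm i\eta-t_k^\top G^{(k)}t_k,$$
where $t_k$ is the off-diagonal part of column $k$ of $T$. Given the other columns of the data, $t_k$ is centered Gaussian with covariance $d^{-1}\sum_i\omega_i^2\lambda_{ik}T_i^{(k)}$.

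Gaussian quadratic forms concentrate [22]. Thus, outside an event of exponentially small probability, $T_{kk}$ and $t_k^\top G^{(k)}t_k$ are within any fixed tolerance of
$$\sum_i\frac{\omega_in_i\lambda_{ik}}d\qquad\text{and}\qquad\frac1d\sum_i\omega_i^2\lambda_{ik}\operatorname{tr}\big(T_i^{(k)}G^{(k)}\big),$$
respectively. After padding with zeros, $G-G^{(k)}$ has rank one and norm at most $2/\eta$. Removing the superscripts therefore costs $O(1/(d\eta))$.

All of these expressions are Lipschitz in $(\omega,E)$, with constants independent of $d$. A finite net and a union bound over $k$ prove (S17).

**Step 2: a correlated eigenvector bounds the resolvent.** Fix $q\in(0,1)$. Suppose that some $T$ has a unit eigenvector $x$, with eigenvalue $E$, such that $x_1^2\ge q$. Then $\operatorname{Im}G_{11}\ge q/\eta$, and (S17) gives
$$|E+\mathrm i\eta+b\cdot\lambda_1|\le2\eta/q.\tag{S18}$$
Let $\chi=\|G\|_2^2/d$. We have
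$$\operatorname{Im}b_i=\frac{\omega_i^2\eta}d\operatorname{tr}(T_iGG^*)\asymp\omega_i^2\eta\chi,\qquad|b|\le C(1+\sqrt\chi).$$
Taking imaginary parts in (S18) now yields
$$\chi\le C_q,\qquad|b|\le C_q,\qquad|\operatorname{Im}b|\le C_q\eta,\tag{S19}$$
where $C_q$ does not depend on $\eta$.

**Step 3: too many components have nearly the same eigenvalue.** By (S17)–(S19), we have $|G_{kk}|\ge c_q/\eta$ for every $k$ with
$$|\operatorname{Re}b\cdot(\lambda_k-\lambda_1)|\le\eta.$$
Fix $a>0$. With probability at least $1-Ca$, the ball of radius $a$ about $\xi_1$ lies in the cube. In that case the displayed slab has probability at least $c_{a,q}\eta$ under the law of a signature, for every $|b|\le C_q$.

Slabs form a Vapnik–Chervonenkis class, so the law of large numbers holds uniformly over them. With probability tending to one, the slab therefore contains at least $c_{a,q}\eta d$ signatures. Hence
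$$\chi\ge\frac1d\sum_k|G_{kk}|^2\ge\frac{c_{a,q}}\eta.$$
For small $\eta$, this contradicts (S19). The probability that such an eigenvector exists is thus at most $Ca+o(1)$. Let $a\to0$. ∎

## F. Estimating unknown parameters

### F.1. Proof of Theorem 5

By enlarging $C$ and using (1), we may assume that $n$ is large. For small $\kappa_0$, condition (3) implies $d\le n$. All distances below are measured in $\varrho$.

**Part (a).** Let $z$ be a grid point at distance at least $\tau^3$ from every signature. Apply Lemma 1 to $A=\bar D(z)$. By (3),
$$\alpha^2\le2m\kappa_0,\qquad\epsilon^4\le\alpha^2\tau^{-6}.$$
Thus $f(z)\ge\tau^{3/2}/2>\tau$, except with probability $C_p\tau^{-3p/2}$. Taking $p$ large, this holds for all such grid points with probability at least $1-Cn^{-2}$. None of them is then reported.

**Part (b).** We may assume that $\kappa=\kappa_j$ is small, and we use the notation of Appendix B. Apply Lemma 1 once more, to $\bar D(\lambda_j)+\tau^7P$. With probability at least $1-Cn^{-2}$, the matrix $G_1=(D+\tau^7P)^{-1}$ exists and satisfies $\|G_1\|\le2\tau^{-7/2}$.

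Work on the intersection of this event, the event in part (a), and $\Omega_j\cap\{\zeta\le\tau/3\}$. By (S9) and (1), its complement has probability at most $C\kappa$.

*A report exists.* The function $f$ is 1-Lipschitz for $\varrho$, and $f(\lambda_j)\le2\zeta$. Let $\hat z$ minimize $f$ among the grid points at distance less than $\tau^3$ from $\lambda_j$. Then
$$f(\hat z)\le2\zeta+1\le\tau.$$
A grid point outside this set but within $2\tau^3$ of $\hat z$ is at distance at least $\tau^3$ from all signatures, so it has $f>\tau$. Hence $\hat z$ is reported.

*Its singular vector is correlated with $v_j$.* Let $y$ be the bottom singular vector of $D(\hat z)$, and put $u=\sqrt n(\hat z-\lambda_j)$. Then
$$Dy=D(\hat z)y+(\Gamma(u)\otimes I)y,\tag{S20}$$
so $|Dy|\le2\tau^3$.

By (S10), there is $\phi$ in the range of $P$, with $|\phi|\le2$, such that $y'=\mu G\phi$ satisfies $Py'=Py$. Moreover, $|Dy'|\le2\zeta$ and $|y'-Py'|\le1/5$. Since $P(y-y')=0$,
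$$|y-y'|=|G_1D(y-y')|\le2\tau^{-7/2}(2\tau^3+2\zeta)\le\tfrac1{10}.$$
It follows that $|Py|\ge7/10$.

*Its location is accurate.* The matrix $\Gamma(u)\otimes I$ commutes with $P$ and multiplies lengths by $|u|$. Apply $\mu PG$ to (S20) and use (S10):
$$|u|\Big(|Py|-\frac1{10}\Big)\le\big|\mu PG(\Gamma(u)\otimes I)y\big|\le\zeta+2f(\hat z).$$
Hence $|u|\le C(\zeta+1)$, and (S20) improves to $|Dy|\le C(\zeta+1)$.

Now (S11) and (S12) give $\ell_j\le C\kappa(\zeta+1)^2$. Taking expectations with (S9) completes the proof. ∎

### F.2. Proof of Corollary 1

We first check (3). The $d-r$ null signatures contribute at most $d/\nu$. For fixed $z$, let $Y$ be the contribution of the others. Since $M\ge3$, we have $\mathbb EY\le Cr/\nu$.

The summands of $Y$ are independent and at most $\tau^{-2}$. Hence $\mathbb Ee^{\tau^2Y}\le e^{2\tau^2\mathbb EY}$, and
$$\mathbb P(Y>2\,\mathbb EY+1/\tau)\le e^{-\tau}.$$
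Take a union bound over the grid. Moving $z$ to the nearest grid point changes each summand by a factor of at most three. Thus (3) holds with probability tending to one when $\nu/d$ is large enough.

No point of $\mathcal Z$ is within distance $\tau^3$ of the null signature. By Theorem 5(a), there are at most $r$ reports with probability tending to one.

For each $j\le r$, the separation condition of Theorem 5(b) fails with probability at most
$$Cr(\tau^7/\sqrt\nu)^M=O(n^{1-0.36M})=o(1).$$
Finally, $\mathbb E\kappa_j\le Cd/\nu$, because $\mathbb E|\xi_1-\xi_2|^{-2}\le C$ for $M\ge3$. Applying Theorem 5(b) conditionally on the signatures and averaging over $j$ proves the corollary. ∎
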